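# Sharp prior sensitivity of Thompson sampling, with applications to meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling is usually run with a prior that only approximates the distribution of environments. Simchowitz et al. (2021) bounded the resulting change in expected reward by $2H^2\epsilon$, where $H$ is the horizon and $\epsilon$ is the total variation distance between the priors. Their lower bound uses many more arms than rounds.

We determine the worst-case change, up to universal constants, for every number of arms $K$, every $H$ and every $\epsilon$, with rewards in $[0,1]$. For $3\le K\le H$ and $\epsilon\le 1/H$ it is $\Theta(\sqrt K H^{3/2}\epsilon)$. For two arms it drops to $\Theta(H\epsilon)$. If the priors are at Hellinger distance $\rho$, the change is $O(\sqrt K H\rho)$, and for $K\ge3$ we find the optimal joint dependence on both distances. As a consequence, a horizon-independent number of meta-learning episodes suffices to reach a given per-round accuracy. For general $n$-Monte Carlo algorithms we prove the bound $nH^2\epsilon$ and show that its leading constant is optimal.

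## 1 Introduction

A Bayesian bandit algorithm relies on its prior both to choose good actions and to decide what to explore. An error in the prior can therefore change the data the algorithm collects, and with it every later decision. Simchowitz et al. [STK+21] showed that this effect is limited. Under an $\epsilon$-perturbation of its prior, Thompson sampling changes course with probability $O(H\epsilon)$, and a change of course costs at most $H$.

This argument gives the algorithm no credit for learning after it has changed course. It also treats a small reweighting of plausible environments in the same way as the deletion of an environment. We therefore ask:

> *What does a misspecified prior cost when the horizon is long enough for the algorithm to learn?*

### 1.1 Our Contributions

The table summarizes the results for rewards in $[0,1]$. Here $\epsilon$ and $\rho$ are the total variation and Hellinger distances between the priors. The priors may be nonparametric and correlated across arms.

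| Setting | Bound from [STK+21] | This paper |
|---|---|---|
| Thompson sampling, $3\le K\le H$, $\epsilon\le 1/H$ | $O(H^2\epsilon)$ | $\Theta(\sqrt K H^{3/2}\epsilon)$ |
| Thompson sampling, $3\le K\le H$, $\rho\le 1/\sqrt H$ | $O(H^2\rho)$ | $\Theta(\sqrt K H\rho)$ |
| Thompson sampling, $K=2$ | $O(H^2\epsilon)$ | $\Theta(H\epsilon)$ |
| $n$-Monte Carlo algorithms, any action set | $2nH^2\epsilon$ | $nH^2\epsilon$, optimal constant |

**Sensitivity of Thompson sampling.** Theorem 3.1 contains the first three rows and covers the remaining ranges of the parameters. It shows that a quadratic dependence on the horizon requires $\Omega(H)$ arms. It also separates two arms from three. A third arm can carry information about the other two, so that one pull of it is worth order $\sqrt H$. With two arms, changing one action changes the expected total reward by at most $1$.

**General Bayesian algorithms.** Theorem 3.2 replaces one factor of $H$ in the main theorem of [STK+21] by the remaining regret of the well-specified algorithm. In Hellinger distance, it also replaces the other factor by $\sqrt H$ for algorithms based on posterior samples. Together with Theorem 3.3, it closes the factor of four between the upper and lower bounds of [STK+21].

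**Meta-learning.** The estimators of [STK+21] already converge in Hellinger distance. For Beta priors, our bound reduces the factor $H^2$ in their sample complexity to $\min\{K,H\}$, with no change to the algorithm. We also show that $H^2$ is unnecessary in the Gaussian model of [KKZ+21], a case left open in [STK+21].

### 1.2 Related Work

**Prior sensitivity.** The closest work is [STK+21], whose framework and de-conditioning lemma we use. To our knowledge, its bound was the best available for arbitrary priors. Earlier, Liu and Li [LL16] related regret to the prior mass of the true model, and Kveton et al. [KKZ+21] proved a quadratic sensitivity bound for Gaussian priors.

Peleg et al. [PPM22], extending the prior alignment technique of [BSZ22], bound the loss by a multiple of the well-specified regret that shrinks with the prior error. Their horizon dependence is better than ours. Their result needs Gaussian priors and noise, an overestimated covariance, and initial forced exploration.

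**Regret under misspecification.** Cai et al. [CNRZ24] bound the regret of Thompson sampling with a learned sequence model by the usual $\sqrt H$ term plus a model-error term that is at most linear in $H$. Their benchmark is the best arm, so the bound does not vanish as the model error tends to zero. We use a comparison of this type only when the priors are far apart.

**Well-specified Thompson sampling.** Regret bounds that hold for every prior appear in [BL13, RVR16, LS19]. Our Lemma 3.1 is a variant of the square-root potential argument of Lattimore and Szepesvári [LS19]. Sellke and Valiant [SV26] couple policies that receive different free observations, in order to show that Thompson sampling is 2-competitive for mistakes with independent arms. Our Lemma 3.2 makes a related comparison for Thompson sampling itself, using a different coupling and no independence.

**Imitation learning.** Charging a deviation by its effect on the cost-to-go is the idea behind the performance difference lemma [Kak03] and the recoverability analysis of [RGB11]. Foster et al. [FBM24] combine Hellinger distance between trajectories with variance bounds. We borrow both ideas.

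## 2 Setting and Notation

**Bayesian bandits.** We use the model of [STK+21], including its convention that spaces are Polish and maps are measurable. A mean vector $\mu\in\mathbb R^{\mathcal A}$ is drawn from a prior $P$. At step $h\le H$, a policy $\pi$ draws $a_h\sim\pi_h(\cdot\mid\tau_{h-1})$, where $\tau_h=(a_1,r_1,\dots,a_h,r_h)$. The reward $r_h$ is drawn afresh from a known law determined by $(\mu,a_h)$, with mean $\mu_{a_h}$. We write $\mathbb P_{P,\pi}$ for the law of $(\mu,\tau_H)$. With $\mu^\star=\sup_a\mu_a$, let
$$R(P,\pi)=\mathbb E_{P,\pi}\sum_{h=1}^H\mu_{a_h},\qquad \mathrm{Reg}(P,\pi)=\mathbb E_{P,\pi}\sum_{h=1}^H(\mu^\star-\mu_{a_h}).$$
A prior is *$B$-bounded* if $\mathrm{diam}(\mu):=\sup_a\mu_a-\inf_a\mu_a\le B$ almost surely. The posterior $P(\cdot\mid\tau_h)$ does not depend on the policy. It may be defined arbitrarily on trajectories that are impossible under $P$.

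**Bayesian algorithms.** An algorithm assigns a policy $\mathsf{alg}(P)$ to each prior.

- It is *$n$-Monte Carlo* [STK+21] if, for any two priors and any trajectory, the total variation between the two action distributions is at most $n$ times that between the two posteriors.
- It is an *$n$-sample algorithm* if it selects $a_h$ by applying a prior-independent, possibly randomized rule to $n$ independent posterior samples. Such an algorithm is $n$-Monte Carlo.

Thompson sampling, $\mathsf{TS}$, draws one sample $\tilde\mu$ and plays its best arm $a^\star(\tilde\mu)$, with a fixed rule for ties. Its *$n$-shot* version plays an arm attaining the largest entry among $n$ samples. We study
$$\mathrm{Gap}(P,P')=R(P,\mathsf{alg}(P))-R(P,\mathsf{alg}(P')),\qquad F(P)=\mathrm{Reg}(P,\mathsf{alg}(P)).$$
If both priors are $B$-bounded, the expected regret of $\mathsf{alg}(P')$ given $\mu$ lies in $[0,BH]$. Hence
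$$\big|\mathrm{Gap}(P,P')-(F(P')-F(P))\big|\le BH\,\mathrm{TV}(P,P').\tag{2.1}$$

**Further notation.** The *affinity* of $P$ and $P'$ is $\int\sqrt{dP\,dP'}$, and $\mathrm{Hel}^2(P,P')$ is one minus the affinity. Then $\mathrm{Hel}$ is a metric, $\mathrm{Hel}^2\le\mathrm{TV}\le\sqrt2\,\mathrm{Hel}$, and $2\,\mathrm{Hel}^2\le\mathrm{KL}$. Factoring $dP-dP'$ as a difference of squares and applying Cauchy–Schwarz gives
$$\Big|\int u\,dP-\int u\,dP'\Big|\le\sqrt2\,\mathrm{Hel}(P,P')\big(\|u\|_{L^2(P)}+\|u\|_{L^2(P')}\big).\tag{2.2}$$
For a finite action set we write $K=|\mathcal A|\ge2$ and $\Gamma=\sqrt{H\min\{K,H\}}$. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

## 3 Sharp Prior Sensitivity

We begin with Thompson sampling. For $\epsilon,\rho\in(0,1]$, let $S_{K,H}(\epsilon,\rho)$ be the supremum of $|\mathrm{Gap}(P,P')|$ for $\mathsf{TS}$. The supremum is over all $K$-armed models with rewards in $[0,1]$ and all priors with $\mathrm{TV}(P,P')\le\epsilon$ and $\mathrm{Hel}(P,P')\le\rho$. Setting either argument to $1$ removes that constraint.

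**Theorem 3.1.** *Let $H\ge1$ and $\epsilon,\rho\in(0,1]$.*

*(a) For every $K\ge3$,*
$$S_{K,H}(\epsilon,\rho)\;\asymp\;\min\{1,\ \epsilon H,\ \rho\sqrt H\}\sqrt{H\min\{K,H\}}\;+\;H\min\{\epsilon,\rho^2\}.$$
*The lower bound holds with Bernoulli rewards and a positive gap.*

*(b) For two arms, $H\epsilon/9\le S_{2,H}(\epsilon,1)\le(2H-1)\epsilon$. Moreover, $\liminf_{\epsilon\to0}S_{2,H}(\epsilon,1)/\epsilon\ge 2H-2$.*

Appendix A.1 deduces the upper bounds from the general results below. In particular, it gives the explicit estimate
$$S_{K,H}(\epsilon,\rho)\le\min\{4\epsilon H,\ 16\rho\sqrt H\}\,\Gamma\qquad(K\ge2).\tag{3.1}$$
The lower bounds are proved in Appendices C.1 and C.2.

### 3.1 Residual regret

Let $W_h(\tau_{h-1},a)$ be the expected regret in steps $h,\dots,H$ when $\mu\sim P(\cdot\mid\tau_{h-1})$, action $a$ is played at step $h$, and $\mathsf{alg}(P)$ is followed afterwards.

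**Definition 3.1.** The policy $\mathsf{alg}(P)$ has *residual regret at most $G$* if $W_h(\tau_{h-1},a_h)\le G$ almost surely under $\mathbb P_{P,\tilde\pi}$, for every step $h$ and every policy $\tilde\pi$.

For a $B$-bounded prior, $G=BH$ is always valid. Thompson sampling does better, because after any history it is again a well-specified Thompson sampler.

**Lemma 3.1** (after [LS19]). *Suppose $\mathcal A$ is finite and there are constants $c,v$ with $\mathbb E[(r-c)^2\mid\mu,a]\le v^2/4$ for all $a$ and $P$-almost all $\mu$. Let $\Phi=\sum_a\sqrt{P(a^\star=a)}\le\sqrt K$. Under $P$, the expected regret of $\mathsf{TS}(P)$ over $t$ steps is at most $v\sqrt{2t\Phi(\Phi-1)}$. If $P$ is also $B$-bounded, then $\mathsf{TS}(P)$ has residual regret at most $B+v\sqrt{2KH}$.*

For rewards in $[0,1]$ we may take $c=1/2$ and $v=B=1$. With two arms, $W_h$ can be large, but it barely depends on the action.

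**Lemma 3.2.** *For $\mathsf{TS}$ with two arms and any $B$-bounded prior $P$, we have $|W_h(\tau_{h-1},1)-W_h(\tau_{h-1},2)|\le B$ almost surely under every $\mathbb P_{P,\tilde\pi}$.*

Both lemmas are proved in Appendix B.

### 3.2 General Upper and Lower Bounds

**Theorem 3.2.** *Let $\mathcal A$ be arbitrary, and set $\epsilon=\mathrm{TV}(P,P')$ and $\rho=\mathrm{Hel}(P,P')$.*

*(a) If $\mathsf{alg}$ is $n$-Monte Carlo and $P$ is $B$-bounded, then $|\mathrm{Gap}(P,P')|\le nH^2\epsilon B$. If in addition $\mathsf{alg}(P)$ has residual regret at most $G$, then*
$$|\mathrm{Gap}(P,P')|\le n(2H-1)\,\epsilon\,G.$$

*(b) If $\mathsf{alg}$ is an $n$-sample algorithm, both priors are $B$-bounded, and $\mathsf{alg}(P)$ and $\mathsf{alg}(P')$ each have residual regret at most $G$ under their own prior, then*
$$|\mathrm{Gap}(P,P')|\le4\sqrt{nH+1}\,\rho\,G+3H\epsilon B.$$

The first bound in (a) has the same hypotheses as the bound $2nH^2\epsilon B$ of [STK+21], whose lower bound has leading constant $1/2$. The next result, proved in Appendix C.3, shows that the correct constant is $1$.

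**Theorem 3.3.** *Let $n\ge1$, $H\ge2$ and $\epsilon\in(0,1)$. For $n$-shot Thompson sampling with noiseless rewards, the supremum of $\mathrm{Gap}(P,P')$ over finite $\mathcal A$ and priors on $[0,1]^{\mathcal A}$ with $\mathrm{TV}(P,P')=\epsilon$ is at least $n(H-1)^2\epsilon\,(1-2nH\epsilon)$.*

The improved rates extend to unbounded priors, as shown in Appendix A.2.

**Corollary 3.4.** *Suppose there are $K$ arms, and rewards have variance at most $\sigma^2$ given $\mu$. Suppose both priors satisfy $\Pr(|\mu_a|>M+t)\le2e^{-t^2/(2\sigma_0^2)}$ for all $a$ and $t\ge0$. Let $\epsilon,\rho>0$ be their distances as above, and let $L=M+\sigma+\sigma_0\sqrt{\log(2KH/\epsilon)}$. Then $\mathsf{TS}$ satisfies*
$$|\mathrm{Gap}(P,P')|\lesssim L\min\{\epsilon H,\ \rho\sqrt H\}\,\Gamma.$$

### 3.3 Proof of Theorem 3.2

Write $\pi=\mathsf{alg}(P)$, $\pi'=\mathsf{alg}(P')$ and $d_h=\mathrm{TV}(P(\cdot\mid\tau_h),P'(\cdot\mid\tau_h))$. Thus $d_0=\epsilon$. The de-conditioning lemma of [STK+21], applied to the pair $(\tau_h,\mu)$, states that for every policy $\tilde\pi$,
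$$\mathbb E_{P,\tilde\pi}[d_h]\le2\epsilon\qquad\text{and}\qquad\mathbb E_{P',\tilde\pi}[d_h]\le2\epsilon.\tag{3.2}$$

**Part (a).** Let $\pi^{(h)}$ follow $\pi'$ for the first $h$ steps and $\pi$ afterwards. Summing the differences $\mathrm{Reg}(P,\pi^{(h)})-\mathrm{Reg}(P,\pi^{(h-1)})$ gives
$$\mathrm{Gap}(P,P')=\sum_{h=1}^H\mathbb E_{P,\pi'}\int W_h(\tau_{h-1},a)\,(\pi'_h-\pi_h)(da\mid\tau_{h-1}).\tag{3.3}$$
In this order, the misspecified policy generates the past and the well-specified policy controls the future.

If $W_h(\tau_{h-1},\cdot)$ takes values in an interval of length $G_h$, then the $h$th integral is at most $nd_{h-1}G_h$ in absolute value. By (3.2),
$$|\mathrm{Gap}(P,P')|\le n\epsilon\Big(G_1+2\sum_{h=2}^HG_h\Big).\tag{3.4}$$
Since $W_h\ge0$, we may take $G_h=B(H-h+1)$ or $G_h=G$. These choices give the two claims. ∎

For part (b), we compare the two *well-specified* laws $\mathbb P=\mathbb P_{P,\pi}$ and $\mathbb P'=\mathbb P_{P',\pi'}$.

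**Proposition 3.5.** *For an $n$-sample algorithm and any two priors, $\mathrm{Hel}^2(\mathbb P,\mathbb P')\le(nH+1)\rho^2$.*

*Proof.* Let $\bar P=(P+P')/2$ and $\bar\pi_h=(\pi_h+\pi'_h)/2$, and let $\bar{\mathbb E}$ denote expectation under $\mathbb P_{\bar P,\bar\pi}$. Define
$$g=\frac{dP}{d\bar P},\qquad g'=\frac{dP'}{d\bar P},\qquad w_h=\prod_{s\le h}\sqrt{\frac{d\pi_s}{d\bar\pi_s}\frac{d\pi'_s}{d\bar\pi_s}}\,(a_s\mid\tau_{s-1}).$$
The affinity of the laws of $(\mu,\tau_h)$ under $\mathbb P$ and $\mathbb P'$ is $A_h=\bar{\mathbb E}[\sqrt{gg'}\,w_h]$. Let $\beta_h\le1$ be the affinity of $\pi_{h+1}(\cdot\mid\tau_h)$ and $\pi'_{h+1}(\cdot\mid\tau_h)$. Then $\bar{\mathbb E}[w_{h+1}\mid\mu,\tau_h]=w_h\beta_h$, and so $\bar{\mathbb E}[w_h\mid\mu]\le1$.

Fix $h$, and let $\hat g,\hat g',c$ be the conditional expectations of $g,g',\sqrt{gg'}$ given $\tau_h$. Where $\hat g\hat g'>0$, the two posteriors have densities $g/\hat g$ and $g'/\hat g'$ with respect to $\bar P(\cdot\mid\tau_h)$. Their affinity is therefore $\alpha=c/\sqrt{\hat g\hat g'}\le1$.

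Affinity multiplies over independent samples and cannot decrease under a common randomized map. Hence $\beta_h\ge\alpha^n\ge1-n(1-\alpha)$, and
$$c(1-\beta_h)\le n\big(\sqrt{\hat g\hat g'}-c\big)\le n\Big(\frac{\hat g+\hat g'}2-c\Big)=n\,\bar{\mathbb E}\big[\tfrac12(\sqrt g-\sqrt{g'})^2\mid\tau_h\big].$$
This also holds where $\hat g\hat g'=0$, since $c=0$ there. Consequently,
$$A_h-A_{h+1}=\bar{\mathbb E}[w_h\,c\,(1-\beta_h)]\le n\,\bar{\mathbb E}\big[w_h\cdot\tfrac12(\sqrt g-\sqrt{g'})^2\big]\le n\rho^2,$$
where the last step uses $\bar{\mathbb E}[w_h\mid\mu]\le1$. Sum over $h$ and use $1-A_0=\rho^2$. ∎

**Part (b).** We replace the realized regret by a quantity with the same mean and a controlled second moment. Let
$$\delta_h=\int(\mu^\star-\mu_{a_h})\,P(d\mu\mid\tau_{h-1})\ge0,\qquad X=\sum_{h=1}^H\delta_h,$$
and define $\delta'_h$ and $X'$ in the same way from $P'$. Then $\mathbb EX=F(P)\le G$, and
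$$\mathbb E\Big[\sum_{s\ge h}\delta_s\;\Big|\;\tau_{h-1},a_h\Big]=W_h(\tau_{h-1},a_h)\le G.$$
It follows that
$$\mathbb EX^2\le2\sum_h\mathbb E\Big[\delta_h\sum_{s\ge h}\delta_s\Big]\le2G\,\mathbb EX\le2G^2.$$
Likewise $\mathbb E'X'=F(P')$ and $\mathbb E'X'^2\le2G^2$.

Let $f,f'$ be densities of $\mathbb P,\mathbb P'$ with respect to a common measure. Expanding the product shows that
$$F(P')-F(P)=\int(\sqrt{f'}-\sqrt f)(\sqrt{f'}X'+\sqrt fX)+\int\sqrt{ff'}\,(X'-X).$$
By Cauchy–Schwarz and Proposition 3.5, the first integral has absolute value at most
$$\sqrt{2(nH+1)}\,\rho\cdot2\sqrt2\,G=4\sqrt{nH+1}\,\rho\,G.$$
Almost everywhere on $\{ff'>0\}$, both posteriors are $B$-bounded, so $|\delta_h-\delta'_h|\le Bd_{h-1}$. By $\sqrt{ff'}\le(f+f')/2$ and (3.2), the second integral has absolute value at most $2H\epsilon B$. Passing to the gap through (2.1) adds $H\epsilon B$. ∎

## 4 Meta-learning

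A meta-learner estimates $P$ from $T$ independent episodes and then runs $\mathsf{TS}(\hat P)$. For rewards in $[0,1]$, inequality (3.1) bounds its loss per round:
$$\frac1H|\mathrm{Gap}(P,\hat P)|\le16\sqrt{\min\{K,H\}}\;\mathrm{Hel}(P,\hat P).\tag{4.1}$$
Thus a single estimate of the prior serves all horizons.

### 4.1 Beta Priors

Let $P$ be a product of Beta distributions, let the rewards be Bernoulli, and let $H\ge2$. We use two facts from [STK+21, Appendix F.1], in which the constants depend only on the true Beta parameters.

- With $O(\log(1/\delta)/\xi^2)$ episodes devoted to an arm, their moment estimator recovers its two parameters to accuracy $\xi$ with probability $1-\delta$.
- For small enough $\xi$, the KL divergence between the true and estimated Beta distributions is then $O(\xi^2)$.

**Corollary 4.1.** *There is a constant $C$, depending only on the Beta parameters, such that for all $\gamma,\delta\in(0,1)$ this estimator achieves $|\mathrm{Gap}(P,\hat P)|\le\gamma H$ with probability $1-\delta$ whenever*
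$$T\ge C\,K^2\min\{K,H\}\log(K/\delta)/\gamma^2.$$

*Proof.* Devote $T/K$ episodes to each arm and take a union bound. Since KL divergence adds over arms, $\mathrm{Hel}^2(P,\hat P)=O(K^2\log(K/\delta)/T)$. Now apply (4.1). ∎

The guarantee obtained from [STK+21] has $H^2$ in place of $\min\{K,H\}$.

### 4.2 Gaussian Priors

Let $P=\mathcal N(\nu,\sigma_0^2I)$ and $\hat P=\mathcal N(\hat\nu,\sigma_0^2I)$, with Gaussian rewards, as in [KKZ+21]. Then $\mathrm{Hel}(P,\hat P)\le\|\nu-\hat\nu\|_2/(\sqrt8\,\sigma_0)$. Suppressing scale parameters and logarithms, Corollary 3.4 bounds the gap by $\sqrt K\,H\|\nu-\hat\nu\|_2$. The earlier bounds for unmodified Thompson sampling are $KH^2\|\nu-\hat\nu\|_\infty$ [KKZ+21] and $H^2\|\nu-\hat\nu\|_2$ [STK+21].

## 5 Discussion

For three or more arms and nearby priors, the worst-case sensitivity of Thompson sampling is a product of two factors. One is the probability that the perturbation changes the trajectory, and the other is the minimax regret. With two arms, the second factor disappears.

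Several questions remain. Our main lower bound uses correlated arms, and we do not know the optimal rate for product priors. We have not determined the optimal Hellinger dependence for two arms. Finally, the universal constant in the lower bound of Theorem 3.1(a) is very small, and we have not tried to optimize it.

## A Proofs of the Remaining Upper Bounds

### A.1 Upper bounds in Theorem 3.1

By Lemma 3.1, Thompson sampling with any prior has residual regret at most $\min\{H,1+\sqrt{2KH}\}\le2\Gamma$. Theorem 3.2(a) then gives $|\mathrm{Gap}|\le4\epsilon H\Gamma$. Using $\mathrm{TV}\le\sqrt2\rho$ and $\Gamma\ge\sqrt H$, Theorem 3.2(b) gives
$$|\mathrm{Gap}|\le8\sqrt{2H}\,\rho\,\Gamma+3\sqrt2\,H\rho\le16\rho\sqrt H\,\Gamma.$$
This proves (3.1).

For distant priors, let $u(\mu)\in[0,H]$ be the expected regret of $\mathsf{TS}(P')$ given $\mu$. Integrate $u$ against the inequality $dP\le2\,dP'+2(\sqrt{dP}-\sqrt{dP'})^2$ to obtain
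$$\mathrm{Reg}(P,\mathsf{TS}(P'))\le2F(P')+4H\,\mathrm{Hel}^2(P,P')\le4\Gamma+4H\min\{\epsilon,\rho^2\}.$$
The gap is the difference between this nonnegative quantity and $F(P)\in[0,2\Gamma]$, so $|\mathrm{Gap}|$ obeys the same bound. Taking the best of the three bounds proves the upper bound in part (a).

For part (b), Lemma 3.2 allows $G_h=1$ in (3.4), which gives $(2H-1)\epsilon$. ∎

### A.2 Proof of Corollary 3.4

By a union bound, each prior puts mass at most $\zeta=\epsilon^2/(2H)$ outside $[-2L,2L]^K$. Let $Q,Q'$ be the priors $P,P'$ conditioned on this box. Then $\mathrm{TV}(P,Q)\le\zeta$ and $\mathrm{Hel}(P,Q)\le\sqrt\zeta$, and likewise for $P',Q'$. Hence $\mathrm{TV}(Q,Q')\le2\epsilon$ and $\mathrm{Hel}(Q,Q')\le3\rho$. Integrating the tail bound shows that $\|\mathrm{diam}(\mu)\|_{L^2}\lesssim L$ under all four priors.

The total regret is at most $H\,\mathrm{diam}(\mu)$. So Proposition 3.5 and (2.2) give
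$$|F(P)-F(Q)|+|F(P')-F(Q')|\lesssim\sqrt{H\zeta}\,HL\le\epsilon HL.$$
Let $u(\mu)\le H\,\mathrm{diam}(\mu)$ be the expected regret of $\mathsf{TS}(P')$ given $\mu$. Write $P-P'=(P-Q)+(Q-Q')+(Q'-P')$. Applying (2.2) to the outer terms and total variation to the middle term gives $|\int u\,d(P-P')|\lesssim\epsilon HL$.

Now $\mathrm{Gap}(P,P')=F(P')-F(P)+\int u\,d(P-P')$. Combining the above with (2.1) for $Q,Q'$ yields
$$|\mathrm{Gap}(P,P')-\mathrm{Gap}(Q,Q')|\lesssim\epsilon HL\lesssim L\min\{\epsilon H,\rho\sqrt H\}\,\Gamma.$$
Finally, $Q$ and $Q'$ are $4L$-bounded and satisfy Lemma 3.1 with $c=0$ and $v\lesssim L$. Their residual regret is thus $O(L\Gamma)$, and Theorem 3.2 bounds $|\mathrm{Gap}(Q,Q')|$ as required. ∎

## B Verification of the Residual Regret Bounds

### B.1 Proof of Lemma 3.1

Condition on $\tau_{h-1}$. Let $p_a$ be the posterior probability that $a^\star=a$, and let $\Phi_h=\sum_a\sqrt{p_a}$. Let $\nu_a$ be the predictive law of the reward of arm $a$, and let $\nu_{a|b}$ be that law given also $a^\star=b$. Sums run over arms of positive probability.

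After arm $a$ returns reward $r$, Bayes' rule replaces $p_b$ by $p_b\,\frac{d\nu_{a|b}}{d\nu_a}(r)$. Therefore
$$I_h:=\Phi_h-\mathbb E[\Phi_{h+1}\mid\tau_{h-1}]=\sum_{a,b}p_a\sqrt{p_b}\,\mathrm{Hel}^2(\nu_{a|b},\nu_a)\ge\sum_ap_a^{3/2}\,\mathrm{Hel}^2(\nu_{a|a},\nu_a).$$
The conditional expected regret at step $h$ equals $\sum_ap_a\int r\,d(\nu_{a|a}-\nu_a)$. By (2.2) with $u=r-c$, followed by Cauchy–Schwarz, it is at most
$$\sqrt2\,v\sum_ap_a\,\mathrm{Hel}(\nu_{a|a},\nu_a)\le v\sqrt{2\Phi_hI_h}.$$
Since $I_h\ge0$ and $\Phi_{t+1}\ge1$, we have $\mathbb E\Phi_h\le\Phi$ and $\sum_{h\le t}\mathbb EI_h\le\Phi-1$. Another application of Cauchy–Schwarz bounds the total regret by $v\sqrt{2t\Phi(\Phi-1)}$.

For the residual regret, step $h$ costs at most $B$. After that step, $\mu$ has law $P(\cdot\mid\tau_h)$, and the policy is Thompson sampling with this prior. The bound just proved applies to it almost surely. ∎

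### B.2 Proof of Lemma 3.2

Fix $\tau_{h-1}$ and draw $\mu\sim Q:=P(\cdot\mid\tau_{h-1})$. Given $\mu$, draw independent reward sequences $(Y_{1,i})_{i\ge1}$ and $(Y_{2,j})_{j\ge1}$ for the two arms. Let $U_{h+1},\dots,U_H$ be uniform on $[0,1]$ and independent of everything else. Define
$$p(i,j)=\Pr(a^\star=1\mid Y_{1,1},\dots,Y_{1,i},\,Y_{2,1},\dots,Y_{2,j}).$$

We build two runs from these variables. Run $k\in\{1,2\}$ pulls arm $k$ at step $h$. In either run, the $i$th pull of arm $a$ from step $h$ onwards returns $Y_{a,i}$. At step $s>h$, a run whose pull counts are $(i,j)$ chooses arm 1 exactly when $U_s\le p(i,j)$.

The event that a run follows a given action sequence with counts $(i,j)$ is determined by the uniforms and by the rewards appearing in $p(i,j)$. So $p(i,j)$ is that run's posterior probability that $a^\star=1$, and both runs follow Thompson sampling after step $h$.

Let $D_s$ be the number of pulls of arm 1 in run 1 minus the number in run 2, through step $s$. It has two properties.

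- **It is nonnegative.** We have $D_h=1$, and each step changes $D_s$ by at most one. If $D_s=0$, the runs have the same counts and agree from then on.
- **Its mean is one.** By the tower property, each run pulls arm 1 at each step $s>h$ with unconditional probability $Q(a^\star=1)$. Hence $\mathbb ED_H=D_h=1$.

It follows that
$$|W_h(\tau_{h-1},2)-W_h(\tau_{h-1},1)|=\big|\mathbb E[(\mu_1-\mu_2)D_H]\big|\le B\,\mathbb ED_H=B.\qquad∎$$

## C Lower Bounds

### C.1 Two-armed examples

The first two examples have Bernoulli rewards. They extend to any $K$ by adding arms of mean zero.

**A loss of $H\min\{\epsilon,\rho^2\}/9$.** Let $t=\min\{\epsilon,\rho^2\}$, $U=\delta_{(1/2,0)}$ and $V=(1-t)U+t\,\delta_{(1/2,1)}$. Then $\mathrm{Hel}^2(U,V)\le\mathrm{TV}(U,V)=t$. Arm 1 is uninformative, and one pull of arm 2 identifies the environment. Hence
$$\mathrm{Gap}(U,V)\ge\tfrac12\big(1-(1-t)^H\big),\qquad \mathrm{Gap}(V,U)=\frac{tH}2-\sum_{h=1}^Ht(1-t)^h\ge\frac{tH}2-1.$$
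If $tH\le4$, the first quantity is at least $(1-e^{-4})tH/8\ge tH/9$. Otherwise, the second is at least $tH/4$. Thus
$$S_{K,H}(\epsilon,\rho)\ge H\min\{\epsilon,\rho^2\}/9.\tag{C.1}$$

**A loss of $\min\{\epsilon,\rho\}/4$.** Let $t=\min\{\epsilon,\rho\}/2$. Let $P$ and $P'$ put mass $3/4$ and $3/4-t$, respectively, on $(1,0)$, and the rest on $(0,1)$. All four masses are at least $1/4$, so both distances are at most $t$. The first pull identifies the environment, and the gap is $t/2$. Thus
$$S_{K,H}(\epsilon,\rho)\ge\min\{\epsilon,\rho\}/4.\tag{C.2}$$

**The constant in Theorem 3.1(b).** Use noiseless rewards and set
$$P=(1-\epsilon-\epsilon^2)\,\delta_{(1-\epsilon,0)}+\epsilon^2\,\delta_{(\epsilon,0)}+\epsilon\,\delta_{(\epsilon,1)}.$$
Obtain $P'$ by moving the last atom to $(1-\epsilon,1)$. Fix $H$ and let $\epsilon\to0$. The middle atom contributes $O(\epsilon^2)$ to any regret.

Under the first atom, $\mathsf{TS}(P)$ can err only at step 1, and does so with probability $\epsilon$. Under the last atom, it errs with probability at most $\epsilon$ at each step after the first. So $F(P)\le2\epsilon+O(\epsilon^2)$.

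Under the first atom, $\mathsf{TS}(P')$ tries arm 2 with probability at least $1-(1-\epsilon)^H$. Under the last atom of $P$, it starts with arm 1 with probability $1-\epsilon$, concludes that $\mu=(\epsilon,0)$, and never switches. So $\mathrm{Reg}(P,\mathsf{TS}(P'))\ge2H\epsilon-O(\epsilon^2)$. Together with (C.1), this completes Theorem 3.1(b). ∎

### C.2 Lower bound in Theorem 3.1(a)

Let $\lambda=\min\{1,\epsilon H,\rho\sqrt H\}$. By (C.1), it suffices to exhibit a gap of order $\lambda\Gamma$.

As in [STK+21], a small change in the prior will induce the algorithm to try informative arms. Here those arms are noisy, and they are attached to a minimax-hard bandit problem. We show that prior mass $O(1/H)$ lowers the regret by order $\Gamma$, and then divide this perturbation into small steps.

Fix the universal constants
$$\eta=2^{-36},\qquad J_0=36,\qquad t_0=42,\qquad C_0=2J_0^2t_04^{t_0}/\eta^2,\qquad H_0=(128C_0)^2.$$
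If $H<H_0$, then $\lambda\Gamma\le H_0^2\min\{\epsilon,\rho\}$, and (C.2) suffices. So assume $H\ge H_0$, and set $s=C_0/H$. Then $s\le\eta/3$ and $\eta H\ge1$.

**Construction.** Let $m=2^\ell$ be the largest power of two with $m+\ell\le K$ and $m\le H$. Since $K\ge3$, we have $m\ge2$. Maximality gives $m\ge\min\{K,H\}/3$. Put $J=\min\{\ell,J_0\}$ and $\Delta=\frac18\sqrt{m/H}\le\frac18$.

For $u\in[0,s]$, the prior $P_u$ draws $x$ uniformly from $\{0,1\}^\ell$. Independently, it draws $z\in\{0,\dots,J\}$ with $\Pr(z=0)=1-u$ and $\Pr(z=j)=u/J$ for $j\ge1$. Rewards are Bernoulli, with the following means.

- *Candidate* arm $y\in\{0,1\}^\ell$ has mean $\frac12+\Delta\mathbf 1\{y=x\}$.
- *Signal* arm $j\in\{1,\dots,J\}$ has mean $3/4$ if $z=j$, and mean $x_j/2$ otherwise.
- Any remaining arms have mean zero.

The best arm is candidate $x$ if $z=0$, and signal $z$ otherwise. In particular, at most $2m$ arms can be best.

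**Claim 1.** $F(P_0)\ge\sqrt{mH}/32$.

*Proof.* The policy $\mathsf{TS}(P_0)$ pulls only candidates, so the standard argument of [ACFS02] applies. Let $N_x$ count the pulls of $x$. Let $\mathbb E_x$ refer to the environment whose best candidate is $x$, and $\mathbb E_\circ$ to the one in which every candidate has mean $1/2$. The KL divergence from the latter trajectory law to the former is
$$-\tfrac12\log(1-4\Delta^2)\,\mathbb E_\circ N_x\le4\Delta^2\,\mathbb E_\circ N_x.$$
By Pinsker's and Jensen's inequalities,
$$\frac1m\sum_x\mathbb E_xN_x\le\frac Hm+H\sqrt{\frac{2\Delta^2H}m}\le\frac{3H}4.$$
The regret is therefore at least $\Delta H/4$. ∎

**Claim 2.** $F(P_s)\le\sqrt{mH}/64$.

*Proof.* We work under $P_s$ and $\mathsf{TS}(P_s)$. Let $H_1=\lceil\eta H\rceil\le2\eta H$, and let $N_j(h)$ count the pulls of signal $j$ through step $h$.

*Every signal is sampled early.* The environments $(x,j)$ and $(x,0)$ differ only at signal $j$. Under $(x,j)$, each outcome of that arm has probability at least $1/4$. Comparing likelihoods and summing over $x$ gives
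$$\Pr(z=j\mid\tau_h)\ge\frac sJ\,4^{-N_j(h)}\Pr(z=0\mid\tau_h).\tag{C.3}$$
Let $E$ be the event that $\Pr(z=0\mid\tau_h)\ge1/2$ for all $h\le H_1$. The martingale $\Pr(z\ne0\mid\tau_h)$ has mean $s$, so Doob's inequality gives $\Pr(E^c)\le2s$.

Thompson sampling pulls signal $j$ at step $h$ with probability $\Pr(z=j\mid\tau_{h-1})$. Hence
$$Z_j=\sum_{h\le H_1}\Pr(z=j\mid\tau_{h-1})\,\mathbf 1\{N_j(h-1)<t_0\}$$
has mean $\mathbb E\min\{N_j(H_1),t_0\}\le t_0$. On $E\cap\{N_j(H_1)<t_0\}$, inequality (C.3) gives
$$Z_j\ge\frac{\eta C_04^{-t_0}}{2J_0}=\frac{J_0t_0}\eta.$$
By Markov's inequality and a union bound, every signal is pulled at least $t_0$ times by step $H_1$, except with probability $2s+\eta$.

*The posterior concentrates.* Set $\hat x_j=1$ if signal $j$ has returned a one by step $H_1$, and $\hat x_j=0$ otherwise. Let $\mathcal C$ be the set of candidates whose first $J$ bits equal $\hat x$. Its size $m2^{-J}$ is either $1$ or $\eta m$.

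Suppose $z=0$ and $N_j(H_1)\ge t_0$. Then $\hat x_j\ne x_j$ requires that $x_j=1$ and that the first $t_0$ rewards of signal $j$ are zero. This has probability at most $2^{-t_0}$. Consequently,
$$\Pr(a^\star\notin\mathcal C)\le s+(2s+\eta)+J_02^{-t_0}\le3\eta.$$
Let $q=\Pr(a^\star\notin\mathcal C\mid\tau_{H_1})$, and let $\Phi$ be the quantity in Lemma 3.1 for the posterior after step $H_1$. By Cauchy–Schwarz, $\Phi\le\sqrt{2m}$ and $\Phi\le\sqrt{|\mathcal C|}+\sqrt{2mq}$. Hence
$$\mathbb E[\Phi-1]\le\sqrt{\eta m}+\sqrt{6\eta m}\le4\sqrt{\eta m}.$$

*The regret is small.* Apply Lemma 3.1 separately to the first $H_1$ steps and to the remaining steps. With Jensen's inequality, this gives
$$F(P_s)\le\sqrt{4mH_1}+\sqrt{2H\cdot\sqrt{2m}\cdot4\sqrt{\eta m}}\le(3\eta^{1/2}+4\eta^{1/4})\sqrt{mH}\le\frac{\sqrt{mH}}{64}.\qquad∎$$

**Dividing the perturbation.** Let $N=\lceil2C_0/\lambda\rceil\le3C_0/\lambda$. For $0\le k\le N$, put $u_k=s(k/N)^2$ and $Q_k=P_{u_k}$. This quadratic spacing controls both distances at once. First,
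$$\mathrm{TV}(Q_k,Q_{k-1})=u_k-u_{k-1}\le2s/N\le\lambda/H\le\epsilon.$$
Second, $|\sqrt{1-u}-\sqrt{1-u'}|\le|\sqrt u-\sqrt{u'}|$ for $u,u'\le1/2$, so
$$\mathrm{Hel}(Q_k,Q_{k-1})\le\sqrt{u_k}-\sqrt{u_{k-1}}=\sqrt s/N\le\lambda/\sqrt H\le\rho.$$
By (2.1), the two claims, and $H\ge H_0$,
$$\sum_{k=1}^N\mathrm{Gap}(Q_k,Q_{k-1})\ge F(P_0)-F(P_s)-sH\ge\frac{\sqrt{mH}}{64}-C_0\ge\frac{\sqrt{mH}}{128}.$$
Some consecutive pair therefore has gap at least $\lambda\sqrt{mH}/(384C_0)$. Since $m\ge\min\{K,H\}/3$, this is at least a universal constant times $\lambda\Gamma$. ∎

### C.3 Proof of Theorem 3.3

The construction has two branches. In the first, which follows [STK+21], only the correct prior encourages a pull that helps the algorithm. In the second, only the incorrect prior encourages a pull that harms it.

**Construction.** Let $N\ge4$ and $\gamma=1/N$. The arms are the cells of an $N\times N$ grid, together with one *probe*. An environment consists of a uniformly random *target* cell $(x,y)$ and, independently, a pair $(b,z)\in\{+,-\}\times\{0,1\}$. Rewards are noiseless.

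- The target pays $1-\gamma$.
- If $b=+$, every other cell pays $\gamma$.
- If $b=-$, the other cells in row $x$ pay $0$, and cells outside row $x$ pay $1-2\gamma$.
- If $z=1$, the probe pays $1$.
- If $z=0$, the probe pays a number in $(0,\gamma)$ that encodes $(+,x,y)$ when $b=+$, and encodes only $(-,x)$ when $b=-$.

Both priors give probability $(1-\epsilon)/2$ to each of $(b,z)=(+,0)$ and $(-,0)$. The remaining mass $\epsilon$ goes to $(+,1)$ under $P$ and to $(-,1)$ under $P'$. Thus $\mathrm{TV}(P,P')=\epsilon$. The algorithm pulls the probe exactly when one of its $n$ samples has $z=1$. Otherwise, it pulls the target of one of its samples.

**Exceptional runs.** Call a run *exceptional* if it enters row $x$ before pulling the probe, or if $b=-$ and it pulls the target. Fix $(b,z)$ and the algorithm's random numbers. Until the run enters row $x$ or pulls the probe, its observations do not depend on $x$. When $b=-$ and $x$ is fixed, they do not depend on $y$ until the target is pulled. So a run is exceptional with probability at most $2H/N$.

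As $N\to\infty$, we may therefore disregard exceptional runs and round each reward to $0$ or $1$, with total error $O(H^2/N)$.

**Comparing the algorithms.** The environment is drawn from $P$. Both algorithms pull the probe at step 1 with probability $1-(1-\epsilon)^n$, and in that case they earn the same total reward. Otherwise, they earn the same first reward and learn $b$. Set
$$p=\frac{2\epsilon}{1+\epsilon}=P(z=1\mid b=+)=P'(z=1\mid b=-),\qquad q=1-(1-p)^n.$$

- If $b=+$, the misspecified algorithm never probes and earns $0$. The well-specified algorithm first probes at step $h\ge2$ with probability $q(1-q)^{h-2}$. It then earns $1$ in each of the remaining $H-h$ steps.
- If $b=-$, the well-specified algorithm never probes and earns $1$ per step. The misspecified algorithm first probes at step $h\ge2$ with probability $q(1-q)^{h-2}$. It then searches row $x$, and so earns $0$ in all $H-h+1$ steps from $h$ onwards.

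Each branch has probability at least $(1-\epsilon)/2$, and $\sum_{h=2}^H(2(H-h)+1)=(H-1)^2$. Hence
$$\liminf_{N\to\infty}\mathrm{Gap}(P,P')\ge\tfrac12(1-\epsilon)^{n+1}\,q\,(1-q)^{H-2}(H-1)^2.$$
Now use $q\ge np(1-p)^{n-1}$, $\frac12(1-\epsilon)p=\epsilon(1-p)$ and $1-\epsilon\ge1-p$. The right side is at least
$$n\epsilon(H-1)^2(1-p)^{nH}\ge n(H-1)^2\epsilon\,(1-2nH\epsilon).\qquad∎$$
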